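# Functional CLT and Exact Minimax Constant for RKHS-Based Concurrent Regression with Designed, Noise-Free Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the function-on-function regression model $y(t)=\beta'(t)x(t)+\epsilon(t)$ when the curves lie in a reproducing kernel Hilbert space (RKHS), are read without measurement error, and are observed at times chosen by the experimenter. We construct a random design with a finite mean number of observations per curve, together with a closed-form estimator. The estimator satisfies a functional central limit theorem at rate $\sqrt N$, where $N$ is the total number of observations, with no bias term and no parametric restriction on $\beta$. The theorem requires moment and invertibility conditions, and either time-constant covariates or an RKHS closed under products. It holds in each power of the RKHS into which the RKHS has a Hilbert–Schmidt embedding, and this condition cannot be dropped. Over a second-moment class, the asymptotic risk equals the local minimax bound for all sequential designs and estimators, including the constant. For the cubic spline space, uniform convergence is obtained with fewer than two observations per curve on average. For the mean of Gaussian curves with known covariance $\Gamma$, the local minimax constant in $L^2$ is $(\operatorname{tr}\Gamma^{1/2})^2$, and the rate $\sqrt N$ is unattainable if this trace is infinite.

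**Keywords:** determinantal point process; functional central limit theorem; optimal design; reproducing kernel Hilbert space; sparsely observed data

**MSC:** 62G05; 62G20; 62K05

## 1. Introduction

In longitudinal biomedical studies, each reading of a patient's trajectory requires a visit or an assay. The cost of a study is therefore driven by the total number of readings, and most trajectories are seen only a few times. Ramsay and Silverman [1] give an overview of regression methods for data of this kind.

Huang, Mo, Li and Fang [2] considered the concurrent model

$$y_i(t)=\beta_0'(t)x_i(t)+\epsilon_i(t),\qquad i=1,\dots,n, \tag{1}$$

where subject $i$ is observed at $m_i$ random times and the $m_i$ are iid. Their Theorem 4 states that an RKHS estimator satisfies $\sqrt n(\hat\beta-\beta_0-o_p(1))\Rightarrow\mathbb W$ in $l^\infty(T)$. This result has three limitations:

- Their condition (C1) confines $\beta_0$ to a finite-dimensional family.
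- Their condition (C4) asks all interpolated curves to converge to the true ones. When $m_i$ has a fixed law, this requires the interpolation to be exact.
- The term $o_p(1)$ is multiplied by $\sqrt n$, so the limit is not centred at $\beta_0$.

They proposed the design of the observation times as a topic for future work.

For nonparametric targets, the usual root-$n$ theory requires dense sampling. With measurement error and smoothness $s$, Cai and Yuan [3] showed that the mean function is root-$n$ estimable only with at least of order $n^{1/(2s)}$ points per curve. Gupta and Sriperumbudur [4] extended this analysis to general kernels. The root-$n$ functional limit theorems of Degras [5], Zhu et al. [6], Berger et al. [7], and Cai and Hu [8] allow measurement error, and they all let the number of points per curve diverge. In terms of the total number $N$ of readings, their rates are slower than $N^{-1/2}$.

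Designs for correlated errors go back to Sacks and Ylvisaker [9], and Ji and Müller [10] selected a fixed number of times for predicting trajectories. The work closest to ours comes from numerical analysis. Heinrich's multilevel Monte Carlo method [11] estimates the mean of a sufficiently smooth Sobolev random function with error of order $N^{-1/2}$. Rhee and Glynn [12] obtained unbiased estimators of finite expected cost by randomizing the level, and Schaden and Ullmann [13] optimized the allocation among finitely many correlated models. Thus the order $N^{-1/2}$ is known for such means. To our knowledge, neither the best constant nor a criterion valid for an arbitrary kernel is known.

We determine both for noise-free readings at designed times. For an RKHS $\mathbb H$ with kernel $K$, under the conditions of Section 2, we prove that $\sqrt N(\hat\beta-\beta_0)\Rightarrow\mathbb W$ with

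$$E\|\mathbb W\|_{L^2}^2=\int_T K(t,t)\,dt\cdot E\|\Sigma^{-1}x\epsilon\|_{\mathbb H}^2,\qquad \Sigma(t)=E[x(t)x'(t)].$$

No sequential design and estimator can lower this constant over the corresponding moment class. The same results hold in stronger norms, including norms that dominate the supremum norm. All three limitations above are removed, although for a different estimator and under moment conditions in the norm of $\mathbb H$. A corollary covers iid observation times when their density is known and the law of $m_i$ has a sufficiently heavy tail, which is compatible with a finite mean.

Several ingredients are borrowed. The expectation formula for an inverse kernel matrix under a determinantal process appears in Mutný et al. [14], and Belhadji et al. [15] proved related formulas on continuous domains. Our step is to mix these processes over their scale, so that point evaluations attain an information bound exactly. That bound is a trace inequality of the kind used by Gill and Massar [16] in quantum estimation. The split-sample one-step correction follows Schick [17].

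Section 2 presents the design, the estimator and the theorems. Section 3 works out examples, and Section 4 contains concluding remarks. The proofs are in Appendix A.

## 2. The Proposed Method

The pairs $(x_i,\epsilon_i)$ in (1) are iid copies of $(x,\epsilon)$, and $x$ has $d$ components. For subject $i$ we observe $(x_i(t),y_i(t))$ at the times in $\tau_i=(t_{i1},\dots,t_{im_i})$. The $\tau_i$ are iid and independent of the curves. Put $N_n=\sum_{i\le n}m_i$.

The domain $T$ carries a probability measure, written $dt$. The main case is $T=[0,1]$, but the dimension plays no role. Let

$$K(s,t)=\sum_k\rho_k\phi_k(s)\phi_k(t),\qquad \rho_1\ge\rho_2\ge\dots>0,\qquad \sum_k\rho_k<\infty,$$

where the $\phi_k$ are orthonormal in $L^2(T)$ and $K(t,t)<\infty$ for all $t$. By Mercer's theorem, every continuous kernel on $[0,1]$ has this form. The RKHS $\mathbb H$ consists of the functions $f=\sum_k f_k\phi_k$ with $\|f\|_{\mathbb H}^2=\sum_k f_k^2/\rho_k<\infty$.

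Fix $0\le\theta<1$. The power space $\mathbb H_\theta$ is the completion of $\mathbb H$ in the norm

$$\|f\|_\theta^2=\sum_k\rho_k^{-\theta}f_k^2 .$$

In particular, $\|\cdot\|_0$ is the $L^2$ norm. For vectors and matrices of functions, squared norms are summed over the entries. Our first condition says that the embedding $\mathbb H\subset\mathbb H_\theta$ is Hilbert–Schmidt.

(B1). $\kappa:=\sum_k\rho_k^{1-\theta}<\infty$.

For $\theta=0$ this always holds, and $\kappa=\int_T K(t,t)dt$.

**The design.** Define

$$\ell_k=\rho_k^{2-\theta},\qquad L(s,t)=\sum_k\ell_k\phi_k(s)\phi_k(t),\qquad \alpha=\frac{1-\theta}{2-\theta},\qquad D(\eta)=\prod_k\Big(1+\frac{\ell_k}{\eta}\Big).$$

For $\tau=(t_1,\dots,t_m)$, write $L_\tau=[L(t_j,t_l)]_{j,l\le m}$ and $f_\tau=(f(t_1),\dots,f(t_m))'$. Draw an auxiliary scale $\eta>0$, a number $m\ge1$ and times $\tau\in T^m$ from the joint density

$$\frac{\eta^{\alpha-1-m}\det L_\tau}{Z\,m!\,D(\eta)},\qquad Z=\int_0^\infty\eta^{\alpha-1}\Big(1-\frac1{D(\eta)}\Big)d\eta. \tag{2}$$

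Given $\eta$, the times form a determinantal point process conditioned to be nonempty, which can be simulated as in Hough et al. [18]. The matrix $L_\tau$ is invertible almost surely. With $c=\pi/(Z\sin\pi\alpha)$, we reconstruct a curve $f$ from its readings by

$$(Uf)(t)=c^{-1}\big(K(t,t_1),\dots,K(t,t_m)\big)L_\tau^{-1}f_\tau .$$

The following representation theorem is the basis of the method.

**Theorem 1.** *Assume (B1). Then (2) is a probability density, and for all $f,g\in\mathbb H$,*

$$E[f_\tau'L_\tau^{-1}g_\tau]=c\,\langle f,g\rangle_{\mathbb H}. \tag{3}$$

*Moreover,*

$$E[Uf]=f,\qquad E\|Uf\|_\theta^2=c^{-1}\|f\|_{\mathbb H}^2,\qquad \bar m:=E[m]=c\kappa\le\kappa/\rho_1^{1-\theta}. \tag{4}$$

Thus $Uf$ is an unbiased estimate of the whole curve, and its second moment times its expected cost is exactly $\kappa\|f\|_{\mathbb H}^2$.

**The estimator.** We use three further conditions.

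(B2). One of the following holds.

- (a) $\mathbb H$ contains the constants, $\|fg\|_{\mathbb H}\le C\|f\|_{\mathbb H}\|g\|_{\mathbb H}$ for all $f,g\in\mathbb H$, and $x\in\mathbb H^d$. We then put $\mathbb A=\mathbb H$.
- (b) $x$ does not depend on $t$. We then put $\mathbb A=\mathbb R$.

(B3). $\beta_0\in\mathbb H^d$, $\epsilon\in\mathbb H$, $E[x(t)\epsilon(t)]=0$ for all $t$, and $E\|x\|_{\mathbb A}^4+E\|x\|_{\mathbb A}^2\|\epsilon\|_{\mathbb H}^2<\infty$.

(B4). $\Sigma=E[xx']$ has an inverse with entries in $\mathbb A$.

Let $U_i$ denote the map $U$ built from $\tau_i$, acting entrywise. Split the subjects into halves of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and set $\lambda=1/n$. For a half $I$ and curves $f_i$, put $\bar U=|I|^{-1}\sum_{i\in I}U_if_i$ and

$$\tilde f=\arg\min_{h\in\mathbb H}\big\{\|h-\bar U\|_\theta^2+\lambda\|h\|_{\mathbb H}^2\big\}=\sum_k\frac{r_k}{r_k+\lambda}\bar U_k\phi_k,\qquad r_k=\rho_k^{1-\theta}. \tag{5}$$

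Applying (5) to $x_iy_i$ gives $\tilde g$. In case (a), applying it to $x_ix_i'$ gives $\tilde\Sigma$; in case (b), $\tilde\Sigma$ is the average of $x_ix_i'$ over $I$. Let $\tilde\Omega=\tilde\Sigma^{-1}$ if this inverse exists in $\mathbb A^{d\times d}$, and $\tilde\Omega=0$ otherwise. Put $\tilde\beta=\tilde\Omega\tilde g$.

Write $\tilde\Omega_{(i)}$ and $\tilde\beta_{(i)}$ for the estimates from the half that does not contain $i$. The proposed estimator is

$$\hat\beta=\frac1n\sum_{i=1}^n\big(\tilde\beta_{(i)}+U_i\tilde z_i\big),\qquad \tilde z_i=\tilde\Omega_{(i)}x_i\big(y_i-x_i'\tilde\beta_{(i)}\big). \tag{6}$$

It uses the curves only at the observed times, and it inverts only matrices of order $m_i$ or $d$. Let $z=\Sigma^{-1}x\epsilon$, which is the influence curve of pointwise least squares with complete data.

**Theorem 2.** *Assume (B1)–(B4) and use design (2). Then, as $n\to\infty$,*

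$$\Big\|\hat\beta-\beta_0-\frac1n\sum_{i=1}^nU_iz_i\Big\|_\theta=o_p(n^{-1/2}),\qquad \sqrt{N_n}\,(\hat\beta-\beta_0)\Rightarrow\mathbb W\quad\text{in }\mathbb H_\theta^d .$$

*The limit is centred Gaussian with covariance $\bar m\operatorname{Cov}(Uz)$, and*

$$E\|\mathbb W\|_\theta^2=\kappa\,E\|z\|_{\mathbb H}^2 .$$

*The conclusions remain valid when the true coefficient depends on $n$ and converges in $\mathbb H^d$. If $\mathbb H_\theta$ embeds continuously in $l^\infty(T)$, the convergence also holds in $l^\infty(T)^d$.*

**Optimality.** A *procedure with budget $N$* makes at most $N$ readings in succession. At each step it chooses a subject, new or previously seen, and a time. The choice may be randomized and may depend on all earlier readings. The procedure then reports an estimate in $\mathbb H_\theta^d$.

Fix $\beta_0\in\mathbb H^d$ and let $B_N=\{\beta:\|\beta-\beta_0\|_{\mathbb H}\le N^{-1/4}\}$. For a given law of $(x,\epsilon)$, the local asymptotic risk of a sequence of procedures is

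$$\mathcal R=\lim_{M\to\infty}\liminf_{N\to\infty}\sup_{\beta\in B_N}E_\beta\min\{M,\,N\|\hat\beta-\beta\|_\theta^2\}.$$

The next theorem does not assume (B1), and it allows the procedure to know the law of $(x,\epsilon)$.

**Theorem 3.** *Let $x$ be constant in $t$ with $|x|^2\le b$. Let $\epsilon$ be an independent centred Gaussian process with covariance $\sum_k\gamma_k\phi_k(s)\phi_k(t)$, where all $\gamma_k>0$. Put $G=\sum_k(\gamma_k\rho_k^{-\theta})^{1/2}$. Then every sequence of procedures satisfies*

$$\mathcal R\ge d^2G^2/b .$$

*If $G=\infty$, then for every $M$,*

$$\sup_{\beta\in B_N}P_\beta\big(N\|\hat\beta-\beta\|_\theta^2>M\big)\to1. \tag{7}$$

Fix one of the alternatives in (B2). For $R>0$, let $\mathcal P(R)$ be the set of laws of $(x,\epsilon)$ that satisfy (B2)–(B4) and $E\|z\|_{\mathbb H}^2\le R$.

**Theorem 4.** *(i) If $\kappa<\infty$, then*

$$\inf_{\rm procedures}\ \sup_{\mathcal P(R)}\mathcal R=\kappa R .$$

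*The infimum is attained by design (2) and estimator (6), with $n\sim N/\bar m$ subjects. These depend neither on $R$ nor on the law.*

*(ii) If $\kappa=\infty$, then $\mathcal P(R)$ contains a law under which every sequence of procedures satisfies (7).*

When the error covariance is known, the kernel can be matched to it.

**Corollary 1.** *Let $\theta=0$. Let $x$ be constant in $t$ with $\Sigma=I_d$ and $|x|^2=d$, as for a mean function or a balanced two-level factorial experiment. Let $\epsilon$ be an independent centred Gaussian process with a nonzero continuous covariance $\Gamma$ on $[0,1]$.*

*(i) If $\operatorname{tr}\Gamma^{1/2}<\infty$, take $K=\Gamma^{1/2}$, the operator square root, and assume $\beta_0\in\mathbb H^d$. Then the components of $\mathbb W$ are independent with covariance $(\operatorname{tr}\Gamma^{1/2})\,\Gamma^{1/2}$. The risk is $\mathcal R=d(\operatorname{tr}\Gamma^{1/2})^2$, and no sequence of procedures has smaller risk.*

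*(ii) If $\operatorname{tr}\Gamma^{1/2}=\infty$, every sequence of procedures satisfies (7), even when $B_N$ is defined by the RKHS of $\Gamma$.*

**Confidence bands and test of linearity.** Let $\mathbb W^*=\sqrt{N_n}\,n^{-1}\sum_i\xi_iU_i\tilde z_i$, where the $\xi_i$ are iid standard normal and independent of the data.

**Corollary 2.** *Assume (B1)–(B4) and use design (2). Let $p$ be a continuous seminorm on $\mathbb H_\theta^d$ such that $p(\mathbb W)$ is not almost surely zero. For $0<\delta<1$, let $\hat q$ be the $(1-\delta)$-quantile of $p(\mathbb W^*)$ given the data. Then*

$$P\big(\sqrt{N_n}\,p(\hat\beta-\beta_0)\le\hat q\big)\to1-\delta .$$

When $\mathbb H_\theta\subset C[0,1]$, the supremum norm gives a simultaneous confidence band. To test whether the $l$-th coefficient is linear, take $p(f)=\inf_{a_0,a_1}\sup_t|f_l(t)-a_0-a_1t|$ and reject when $\sqrt{N_n}\,p(\hat\beta)>\hat q$. Under the null hypothesis, $p(\hat\beta)=p(\hat\beta-\beta_0)$. The test therefore has asymptotic size $\delta$, and it is consistent against each fixed alternative.

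**Independent observation times.** Design (2) can also be extracted from the sampling scheme of [2], provided that long records are not too rare.

**Corollary 3.** *Let $\mathbb H=W^{s,2}[0,1]$ with $1<s<3/2$, and assume (B2)(a), (B3) and (B4). Given $m_i$, let the times be iid with a known density $g\ge g_0>0$. Suppose the law of $m_i$ is known and satisfies $P(m_i\ge k)\ge c_0k^{-a}$ for all $k\ge1$, for some $c_0>0$ and $a<2s-1$. Then there is an estimator for which $\sqrt n(\hat\beta-\beta_0)$ converges weakly in $C[0,1]^d$ to a centred Gaussian process.*

Since $2s-1>1$, the mean of $m_i$ may be finite. The space $W^{2,2}$ used in [2] is contained in each of these spaces.

## 3. Examples

**Example 1 (Sobolev curves).** Let $\mathbb H=W^{s,2}[0,1]$ with $s>1/2$. This space is an algebra containing the reciprocal of each of its nowhere vanishing elements. By Cramer's rule, (B4) reduces to $\inf_t\det\Sigma(t)>0$, which is condition (C2) of [2].

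Here $\mathbb H_\theta=W^{\theta s,2}$ with equivalent norms [19], and $\rho_k\asymp k^{-2s}$ [20]. By Theorems 2 and 4, for $0\le r<s$, the rate $\sqrt N$ in $W^{r,2}$ is attainable throughout $\mathcal P(R)$ if and only if $r<s-1/2$. If $s>1$, the choice $\theta=1/2$ gives convergence in the supremum norm.

**Example 2 (cubic spline space).** The kernel used in [2] is

$$K(s,t)=1+st+\int_0^1(s-u)_+(t-u)_+\,du .$$

Direct integration gives $\int K(t,t)dt=17/12$ and $\rho_1\ge\iint K=13/10$. For $\theta=0$, the minimax constant is therefore $17R/12$, and the optimal design has $\bar m\le85/78<1.09$.

For $\theta=1/2$, write $K=AA^*$ with $A(a_0,a_1,f)=a_0+a_1t+V^2f$, where $Vf(t)=\int_0^tf$. Then $\kappa$ is the nuclear norm of $A$. The squared Hilbert–Schmidt norm of $V$ is $1/2$, so $\kappa\le1+3^{-1/2}+1/2$ and $\bar m<1.83$. Hence Theorem 2 holds in $W^{1,2}$, and so in $l^\infty(T)$, with fewer than two readings per curve on average.

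**Example 3 (Gaussian means).** Let $x\equiv1$ and $\epsilon(t)=\int_0^1\min(t,u)\,dB(u)$, where $B$ is a Brownian motion. Then $\Gamma^{1/2}(s,t)=\min(s,t)$, which has trace $1/2$. For $\beta_0\in W^{1,2}$ with $\beta_0(0)=0$, Corollary 1 gives the limit $B/\sqrt2$ in $L^2$ and the minimal risk $1/4$.

The average of $n$ complete curves has mean integrated squared error $1/(6n)$. Asymptotically, $N$ well-placed readings are thus as accurate as $2N/3$ complete curves. In contrast, if $\epsilon=B$, then $\operatorname{tr}\Gamma^{1/2}=\infty$, and no design achieves the rate $\sqrt N$ locally uniformly.

## 4. Concluding Remarks

For noise-free curves in an RKHS, the single quantity $\kappa$ decides whether the rate $\sqrt N$ is attainable over the moment class, and it also gives the best constant. An explicit determinantal design attains this constant with a finite mean number of visits per subject.

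The results have restrictions. Measurement error is excluded, and with error of fixed variance the slower rates of [3] apply. The number of visits has finite mean but is in general unbounded. The exact constant concerns the norms $\|\cdot\|_\theta$, not the supremum norm. Optimality for an individual law is proved only for Gaussian errors and time-constant covariates, so a particular law with time-varying covariates may admit a better procedure. We have not studied finite-sample performance. Attaining the constant of Corollary 1 without knowing $\Gamma$ is left for future work.

## Appendix A

The letter $C$ denotes constants that do not depend on $n$ or $N$.

**Proof of Theorem 1.** For a finite index set $S$, put $\ell_S=\prod_{k\in S}\ell_k$. Let $\tau\in T^m$ and $f\in\mathbb H$. If $|S|=m$, let $\Delta_S$ be the determinant with columns $(\phi_k)_\tau$, $k\in S$. If $|S|=m-1$, let $\Delta_{f,S}$ be the determinant with these columns and the additional column $f_\tau$.

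Apply the Cauchy–Binet formula to the partial sums of $L$ and pass to the limit. This gives

$$\det L_\tau=\sum_{|S|=m}\ell_S\Delta_S^2,\qquad \det(L_\tau+f_\tau f_\tau')-\det L_\tau=\sum_{|S|=m-1}\ell_S\Delta_{f,S}^2. \tag{A1}$$

Andréief's identity says that $\int_{T^m}\det[g_j(t_l)]^2d\tau$ equals $m!$ times the Gram determinant of $g_1,\dots,g_m$ in $L^2$. Hence

$$\int\Delta_S^2\,d\tau=m!,\qquad \int\Delta_{f,S}^2\,d\tau=m!\sum_{k\notin S}f_k^2. \tag{A2}$$

It follows that $\sum_{m\ge1}(\eta^{-m}/m!)\int\det L_\tau\,d\tau=D(\eta)-1$. So (2) has total mass one, provided $0<Z<\infty$. To check this, use

$$\int_0^\infty\frac{\eta^{\alpha-1}}{\eta+\ell}\,d\eta=\frac{\pi\,\ell^{\alpha-1}}{\sin\pi\alpha},\qquad \frac{\ell_1}{\ell_1+\eta}\le1-\frac1{D(\eta)}\le\sum_k\frac{\ell_k}{\ell_k+\eta}. \tag{A3}$$

Since $\ell_k^\alpha=\rho_k^{1-\theta}$, we obtain $\rho_1^{1-\theta}\le Z\sin(\pi\alpha)/\pi=c^{-1}\le\kappa$.

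If $L_\tau$ is invertible, the left side of the second identity in (A1) equals $(\det L_\tau)f_\tau'L_\tau^{-1}f_\tau$. If instead $L_\tau v=0$ for some $v\ne0$, then $\sum_k\ell_k(v'(\phi_k)_\tau)^2=0$. Thus $v'f_\tau=0$, and both determinants vanish, so singular configurations contribute nothing. By (A1), (A2) and Tonelli's theorem,

$$\sum_{m\ge1}\frac{\eta^{-m}}{m!}\int(\det L_\tau)f_\tau'L_\tau^{-1}f_\tau\,d\tau=\sum_kf_k^2\sum_{S\not\ni k}\eta^{-|S|-1}\ell_S=D(\eta)\sum_k\frac{f_k^2}{\eta+\ell_k}.$$

Multiply by $\eta^{\alpha-1}/(ZD(\eta))$ and integrate over $\eta$. By (A3) and $\ell_k^{\alpha-1}=\rho_k^{-1}$, the result is (3) with $g=f$. Polarization gives the general case.

Next, $\langle K(\cdot,s),K(\cdot,t)\rangle_\theta=L(s,t)$. Therefore $\|Uf\|_\theta^2=c^{-2}f_\tau'L_\tau^{-1}f_\tau$, which has mean $c^{-1}\|f\|_{\mathbb H}^2$. The $k$-th coefficient of $Uf$ is

$$(Uf)_k=c^{-1}\rho_k(\phi_k)_\tau'L_\tau^{-1}f_\tau, \tag{A4}$$

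and its mean is $\rho_k\langle\phi_k,f\rangle_{\mathbb H}=f_k$. Finally, $m=\operatorname{tr}(L_\tau^{-1}L_\tau)=\sum_k\ell_k(\phi_k)_\tau'L_\tau^{-1}(\phi_k)_\tau$. Hence $\bar m=c\sum_k\ell_k/\rho_k=c\kappa\le\kappa/\rho_1^{1-\theta}$. □

**Proof of Theorem 2.** Let the true coefficient be $\beta_n$, with $\beta_n\to\beta_0$ in $\mathbb H^d$.

*Step 1: the smoother.* Let the $f_i$ in (5) be iid copies of $f$, independent of the times, with $E\|f\|_{\mathbb H}^2<\infty$ and mean $\mu$. Put $v_k=\operatorname{Var}((Uf)_k)$. By (4), $E[Uf]=\mu$ and $\sum_k\rho_k^{-\theta}v_k\le c^{-1}E\|f\|_{\mathbb H}^2$.

Let $w_k=\lambda r_k/(r_k+\lambda)^2$. Then $w_k\le1/4$, and $w_k\to0$ for each $k$ as $n\to\infty$. Since $r_k/\rho_k=\rho_k^{-\theta}$, the bias–variance decomposition gives

$$E\|\tilde f-\mu\|_{\mathbb H}^2=\sum_k\Big(\frac{\lambda}{r_k+\lambda}\Big)^2\frac{\mu_k^2}{\rho_k}+\frac1{|I|\lambda}\sum_kw_k\rho_k^{-\theta}v_k, \tag{A5}$$

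$$E\|\tilde f-\mu\|_\theta^2\le\lambda\sum_kw_k\frac{\mu_k^2}{\rho_k}+\frac1{|I|}\sum_k\rho_k^{-\theta}v_k=O(n^{-1}). \tag{A6}$$

Because $|I|\lambda\ge1/3$, expression (A5) is at most $CE\|f\|_{\mathbb H}^2$. For a fixed law of $f$, it tends to zero by dominated convergence.

*Step 2: the preliminary estimates.* Write $xy=x(x'\beta_0+\epsilon)+xx'(\beta_n-\beta_0)$. The first term has a fixed law with mean $\Sigma\beta_0$. The second tends to zero in mean square in $\mathbb H^d$. By linearity and (A5), $\|\tilde g-\Sigma\beta_0\|_{\mathbb H}=o_p(1)$.

Also $\|\tilde\Sigma-\Sigma\|_{\mathbb A}=o_p(1)$, by (A5) in case (a) and by the law of large numbers in case (b). In the Banach algebra $\mathbb A^{d\times d}$, the invertible elements form an open set on which inversion is continuous. So $\tilde\Omega=\tilde\Sigma^{-1}$ with probability tending to one, and

$$\|\tilde\Omega-\Sigma^{-1}\|_{\mathbb A}=o_p(1),\qquad \|\tilde\beta-\beta_n\|_{\mathbb H}=o_p(1). \tag{A7}$$

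We claim that

$$\|(I_d-\tilde\Omega\Sigma)(\tilde\beta-\beta_n)\|_\theta=o_p(n^{-1/2}). \tag{A8}$$

With probability tending to one, the function in (A8) equals $\tilde\Omega(\tilde\Sigma-\Sigma)(\tilde\beta-\beta_n)$. In case (b), the claim follows from (A7) and $|\tilde\Sigma-\Sigma|=O_p(n^{-1/2})$.

In case (a), let $h\in\mathbb H$. For every $j$, $|h(t)|^j\le K(t,t)^{1/2}C^{j-1}\|h\|_{\mathbb H}^j$, and so $\sup_t|h(t)|\le C\|h\|_{\mathbb H}$. Multiplication by $h$ therefore has norm at most $C\|h\|_{\mathbb H}$ on both $\mathbb H_0$ and $\mathbb H$. The interpolation theorem for Hilbert scales ([19], Chapter 1, Theorem 5.1) transfers such a bound to every intermediate space $\mathbb H_\theta$. Hence the norm in (A8) is at most

$$C\|\tilde\Omega\|_{\mathbb H}\,\|\tilde\Sigma-\Sigma\|_\theta\,\|\tilde\beta-\beta_n\|_{\mathbb H},$$

which is $o_p(n^{-1/2})$ by (A6) and (A7).

*Step 3: the expansion.* Fix one half $I$. Let $\tilde\Omega$ and $\tilde\beta$ come from the other half, and let $E'$ denote expectation conditional on that other half. For $i\in I$,

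$$e_i:=\tilde z_i-z_i=(\tilde\Omega-\Sigma^{-1})x_i\epsilon_i+\tilde\Omega x_ix_i'(\beta_n-\tilde\beta).$$

By (B3), (4) and (A7),

$$E'[U_ie_i]=\tilde\Omega\Sigma(\beta_n-\tilde\beta),\qquad E'\|U_ie_i\|_\theta^2=c^{-1}E'\|e_i\|_{\mathbb H}^2=o_p(1). \tag{A9}$$

Consequently,

$$\frac1{|I|}\sum_{i\in I}(\tilde\beta+U_i\tilde z_i)-\beta_n=\frac1{|I|}\sum_{i\in I}U_iz_i+\frac1{|I|}\sum_{i\in I}\big(U_ie_i-E'[U_ie_i]\big)+(I_d-\tilde\Omega\Sigma)(\tilde\beta-\beta_n).$$

The summands in the middle term are conditionally iid and centred. By (A9), that term is $o_p(n^{-1/2})$ in $\mathbb H_\theta^d$. The last term is $o_p(n^{-1/2})$ by (A8). Combining the two halves proves the expansion.

The $U_iz_i$ are iid and centred, with $E\|Uz\|_\theta^2=c^{-1}E\|z\|_{\mathbb H}^2<\infty$. Every centred, square-integrable element of a separable Hilbert space satisfies the central limit theorem ([21], Chapter 10). Since $N_n/n\to\bar m=c\kappa$ almost surely, Slutsky's theorem gives the stated limit and the value of $E\|\mathbb W\|_\theta^2$. The last assertion follows from the continuous mapping theorem. □

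**Proof of Theorem 3.** We may reveal all covariates and the auxiliary randomization in advance, and condition on them. Fix an integer $J$ and $a>0$. Let $\mathbf e_l$ denote the coordinate vectors of $\mathbb R^d$, and use the prior

$$\beta=\beta_0+N^{-1/2}\sum_{l\le d}\sum_{k\le J}h_{lk}\rho_k^{\theta/2}\phi_k\mathbf e_l,\qquad h\sim\mathcal N(0,aI_{dJ}).$$

The functions $\rho_k^{\theta/2}\phi_k\mathbf e_l$ are orthonormal in $\mathbb H_\theta^d$. Every estimate thus determines a vector $\hat h$ with $N\|\hat\beta-\beta\|_\theta^2\ge|\hat h-h|^2$.

Suppose the $r$-th reading is taken on subject $i$ at time $t$. Let $\psi_r$ be the linear functional "value at $t$ minus its best linear predictor from the earlier times of subject $i$", computed under the covariance of $\epsilon$. It is determined by the past, and its variance under that covariance is $\sum_k\gamma_k\psi_r(\phi_k)^2$.

If this variance is zero, then $\psi_r(\phi_k)=0$ for all $k$. The reading is then a function of the past that does not involve $h$, and we put $v_r=0$. Otherwise, rescale $\psi_r$ to have variance one. Given the past, the reading is equivalent to

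$$\psi_r(y_i-x_i'\beta_0)=v_r'h+\psi_r(\epsilon_i),\qquad (v_r)_{lk}=N^{-1/2}x_{il}\,\rho_k^{\theta/2}\psi_r(\phi_k).$$

By successive Gaussian conditioning, $\psi_r(\epsilon_i)$ is standard normal given $h$ and the past. The posterior of $h$ is therefore Gaussian with covariance

$$V=\Big(a^{-1}I_{dJ}+\sum_rv_rv_r'\Big)^{-1}.$$

Put $\omega_k=\gamma_k\rho_k^{-\theta}$. Every reading satisfies $\sum_{l,k}\omega_k(v_r)_{lk}^2\le b/N$, and there are at most $N$ readings. Hence

$$\sum_{l,k}\omega_k(V^{-1})_{lk,lk}\le b+\frac da\sum_{k\le J}\omega_k .$$

A positive definite matrix satisfies $V_{jj}(V^{-1})_{jj}\ge1$. The Cauchy–Schwarz inequality now gives, for every realization of the data,

$$\operatorname{tr}V\ge s_{J,a}:=\frac{d^2\big(\sum_{k\le J}\omega_k^{1/2}\big)^2}{b+(d/a)\sum_{k\le J}\omega_k}.$$

Anderson's inequality [22] states that a centred Gaussian measure gives a ball the largest mass when the ball is centred at zero. So, given the data, $|\hat h-h|$ is stochastically at least $|Y|$, where $Y\sim\mathcal N(0,V)$. Since $\operatorname{tr}V\le adJ$ and $E|Y|^4\le3(\operatorname{tr}V)^2$,

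$$E\min(M,|Y|^2)\ge s_{J,a}-3(adJ)^2/M .$$

Also,

$$P(|Y|^2\le M)\le e^M\det(I_{dJ}+2V)^{-1/2}\le e^M(1+2s_{J,a})^{-1/2}.$$

The prior probability of $B_N$ tends to one, and both losses are bounded. Up to $o(1)$, the suprema over $B_N$ are therefore at least the corresponding Bayes risks. The first bound yields $\mathcal R\ge s_{J,a}$. Letting $a\to\infty$ and then $J\to\infty$ gives $\mathcal R\ge d^2G^2/b$. If $G=\infty$, then $s_{J,a}$ can be made arbitrarily large, and the second bound yields (7). □

**Proof of Theorem 4.** (i) By the law of large numbers, there is a sequence $\delta_N\to0$ such that $n=\lfloor(1-\delta_N)N/\bar m\rfloor$ satisfies $P(N_n>N)\to0$. Draw the times for $n$ subjects in advance. If $N_n>N$, report zero; otherwise use (6).

Theorem 2 applies along every sequence of coefficients in $B_N$. The supremum in the definition of $\mathcal R$ therefore converges to $E\min(M,\|\mathbb W\|_\theta^2)$. Hence $\mathcal R=\kappa E\|z\|_{\mathbb H}^2\le\kappa R$.

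For the reverse inequality, let $x_1=1$, and let $x_2,\dots,x_d$ be independent symmetric signs. Then $\Sigma=I_d$ and $|x|^2=d$. Take $\epsilon$ as in Theorem 3, with $\gamma_k=R\rho_k^{2-\theta}/(d\kappa)$. Then $E\|z\|_{\mathbb H}^2=d\sum_k\gamma_k/\rho_k=R$, so this law belongs to $\mathcal P(R)$. Theorem 3 gives $\mathcal R\ge dG^2=\kappa R$.

(ii) Use the same covariates. Put $\kappa_k=\sum_{j\le k}r_j$ and $\gamma_k=c_1\rho_kr_k/\kappa_k^2$. Since $\kappa_k\to\infty$, the Abel–Dini theorem shows that $\sum_kr_k/\kappa_k^2$ converges and $\sum_kr_k/\kappa_k$ diverges. For small $c_1>0$, the first fact places the law in $\mathcal P(R)$. The second gives $G=\infty$, and Theorem 3 applies. □

**Proof of Corollary 1.** Let $\Gamma(s,t)=\sum_k\gamma_k\phi_k(s)\phi_k(t)$ be the Mercer expansion.

For (i), take $\rho_k=\gamma_k^{1/2}$. Delete from $T$ the null set on which $\sum_k\rho_k\phi_k(t)^2$ diverges; design (2) almost surely avoids it. Then $L=\Gamma$ and $\kappa=E\|\epsilon\|_{\mathbb H}^2=\operatorname{tr}\Gamma^{1/2}$, so Theorem 2 applies in case (b). Given $\tau$, the vector $\epsilon_\tau$ has covariance $L_\tau$. By (A4) and (3),

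$$E[(U\epsilon)_k(U\epsilon)_j]=c^{-2}\rho_k\rho_jE[(\phi_k)_\tau'L_\tau^{-1}(\phi_j)_\tau]=c^{-1}\rho_k\mathbf 1\{k=j\}.$$

Since $z=x\epsilon$, $\Sigma=I_d$ and $\bar m=c\kappa$, this gives the covariance of $\mathbb W$. The proof of Theorem 4 gives $\mathcal R=d\kappa^2$. Theorem 3, with $G=\kappa$ and $b=d$, gives the matching lower bound.

For (ii), apply Theorem 3 with $K=\Gamma$. □

**Proof of Corollary 2.** By (A9) and Markov's inequality, $n^{-1}\sum_i\|U_i(\tilde z_i-z_i)\|_\theta^2=o_p(1)$. Replacing $\tilde z_i$ by $z_i$ therefore changes $\mathbb W^*$ by a term whose conditional second moment is $o_p(1)$.

The conditional multiplier theorem ([21], Chapter 10) states that if $X$ is centred, square integrable and satisfies the central limit theorem, then $n^{-1/2}\sum_i\xi_iX_i$ has the same Gaussian limit for almost every sequence $(X_i)$. Apply it to $X=Uz$. The conditional law of $\mathbb W^*$ then converges in probability to the law of $\mathbb W$.

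The distribution function of a continuous convex functional of a Gaussian element is continuous and strictly increasing to the right of the left endpoint of its support ([23], Theorem 11.1). For $p(\mathbb W)$, this endpoint is zero. It is not an atom, because the closed subspace $\{p=0\}$ has Gaussian measure zero or one. Hence $\hat q$ converges in probability to the $(1-\delta)$-quantile of $p(\mathbb W)$, and Theorem 2 completes the proof. □

**Proof of Corollary 3.** We may assume $a\ge1$. Take $\phi_1=1$, $\phi_k(t)=\sqrt2\cos((k-1)\pi t)$ for $k\ge2$, and $\rho_k=k^{-2s}$. For $s<3/2$, this gives $W^{s,2}[0,1]$ with an equivalent norm [24]. Choose $\theta>1/(2s)$ and $a'$ such that $a<a'<2s(1-\theta)$. Then (B1) holds. By the Cauchy–Schwarz inequality, $\mathbb H_\theta$ embeds in $C[0,1]$.

By (A1) and (A2), design (2) can be generated in two stages. First draw a nonempty set $S$ with probability

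$$Z^{-1}\int_0^\infty\eta^{\alpha-1}\,\frac{\eta^{-|S|}\ell_S}{D(\eta)}\,d\eta .$$

Then, with $\nu=|S|$, draw $\nu$ times from the density $\Delta_S^2/\nu!$.

For fixed $\eta$, the fraction in the integrand is the law of a set that contains each $k$ independently with probability $\ell_k/(\ell_k+\eta)$. Its mean size satisfies $\mu(\eta)\le C\min\{\eta^{-1},\eta^{-1/(2s(2-\theta))}\}$. The moment of order $a'$ of its size is at most $C(\mu(\eta)+\mu(\eta)^{a'})$. Since $a'<2s(1-\theta)=2s(2-\theta)\alpha$, integration over $\eta$ gives $E\nu^{a'}<\infty$.

Given $S$, we select the times from an iid sequence with density $g$, using the sequential construction of [18]. Put $\Phi(t)=(\phi_k(t))_{k\in S}$. After $j-1$ times have been accepted, let $d_j(t)$ be the distance from $\Phi(t)$ to the span of $\Phi(t_1),\dots,\Phi(t_{j-1})$. Then

$$d_j(t)^2\le2\nu,\qquad \int_0^1d_j(t)^2dt=\nu-j+1,\qquad \prod_{j\le\nu}d_j(t_j)^2=\Delta_S^2 .$$

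Accept a proposed time $t$ with probability $g_0d_j(t)^2/(2\nu g(t))$. The accepted times have density $\Delta_S^2/\nu!$. The acceptance rate $g_0(\nu-j+1)/(2\nu)$ does not depend on the times already accepted. Given $S$, the number of proposals is therefore independent of the accepted times, and its mean is at most $2\nu\log(e\nu)/g_0$. By Markov's inequality, the selection finishes within $k(S)=\lceil4\nu\log(e\nu)/g_0\rceil$ proposals with a probability $\pi_S\ge1/2$.

Since $E[k(S)^a]<\infty$, there is $p_0\in(0,1)$ such that $p_0P(k(S)\ge k)\le P(m_i\ge k)$ for all $k\ge1$. By this stochastic domination, we can use $m_i$ and auxiliary randomization to generate independent $\chi_i\sim\mathrm{Bernoulli}(p_0)$ and $S_i$, distributed as $S$, with $\chi_ik(S_i)\le m_i$.

If $\chi_i=1$, run the selection on the first $k(S_i)$ times of subject $i$. If it finishes, retain the subject with probability $1/(2\pi_{S_i})$. Each subject is then retained with probability $p_0/2$. Given retention, the selected times follow design (2) and are independent of the curves. The number $n'$ of retained subjects satisfies $n'/n\to p_0/2$ almost surely. Theorem 2, applied to these subjects conditionally on $n'$, proves the corollary. □
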